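# Intrinsic Volumes and the Smoothed Complexity of Pivoting for Affine Variational Inequalities over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementary pivoting on the normal manifold solves an affine variational inequality (AVI) over a polytope for every matrix $M$, but its standard pivot bound is the number of faces. We replace this count by a geometric quantity, in a perturbation model that changes no matrix. The constant vector and the covering vector receive Gaussian noise of size $\sigma$, and each inequality is relaxed by a uniform random amount of at most $\tau$. Let $H$ be positive semidefinite with $M+H$ monotone, and let $C^+$ be the fully relaxed polytope. The expected number of pivots is at most the Wills functional of $2HC^+/\sigma$, a weighted sum of intrinsic volumes, times a polynomial in the dimensions, the magnitudes of the data, $1/\sigma$ and $1/\tau$. Conversely, for every symmetric convex body $K$ of polynomially bounded radius, there is an instance in which $2HC^+/\sigma$ fits inside an orthogonal projection of $K$ and the path length attains the Wills functional of $K$, up to polylogarithmic factors in the exponent. As an application, pivoting finds an $\varepsilon$-Nash equilibrium in an expected $\mathrm{poly}(n,1/\varepsilon)\,n^{O(\gamma/\varepsilon)}$ pivots for $n\times n$ games with bounded payoffs whose sum has factorization norm at most $\gamma$.

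## 1 Introduction

In this paper we study the number of pivots needed to solve a randomly perturbed affine variational inequality with an arbitrary matrix. For a polyhedral convex set $C\subset\mathbb R^n$, the problem $\mathrm{AVI}(C,q,M)$ asks for $z\in C$ with
$$\langle Mz+q,\,y-z\rangle\ge 0\qquad\text{for all }y\in C. \tag{AVI}$$
Its solutions correspond to the zeros of Robinson's normal map [18],
$$M_C(x)=M\pi_C(x)+q+x-\pi_C(x),$$
where $\pi_C$ is the Euclidean projector. Building on Lemke [12] and Eaves [8], Cao and Ferris [6] find a zero by following the path $M_C(x)=tr$ from $t=\infty$ to $t=0$, for a covering vector $r$.

Kim, Huber and Ferris [11] developed this method into PathAVI, which works on the original sparse data. For compact $C$ it succeeds for every $M$. Their worst-case analysis bounds the number of pivots by the number of nonempty faces of $C$. That bound ignores $M$ and is exponential even for a simplex, while their experiments with indefinite matrices take far fewer pivots. We ask which property of the pair $(C,M)$ controls the length of the path.

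Without perturbation, complementary paths can be exponentially long [19], and the problem is PPAD-hard even when $M+M^T$ has a bounded number of negative eigenvalues [14]. Todd [21] proved a quadratic average bound for sign-invariant complementarity problems, in a model where the method may stop on a ray. Spielman and Teng [20] introduced smoothed analysis for linear programming. The closest results to ours are those of Kelner and Spielman [10] and of Bach, Black, Huiberts and Kafer [3], who analyze the simplex method when the constraint matrix is left unperturbed. They treat the case $M=0$. For general $M$, no polynomial smoothed bound is possible unless PPAD has randomized polynomial-time algorithms [7]; see also [5]. A general bound must therefore measure how far $M$ is from being monotone.

We measure this by a set. Call a symmetric positive semidefinite matrix $H$ a *defect* of $M$ if $M+H$ is monotone. Every matrix has one. In the model of Definition 2.1, Theorem 3.1 bounds the number $\mathcal P$ of pivots by
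$$\mathbb E\,\mathcal P\le 1+6m\sqrt n\,\frac D\tau\Big(2+\frac{L+\|\bar r\|}{\sigma}\Big)\,W\!\Big(\frac{2HC^+}{\sigma}\Big),\qquad W(K)=\sum_{k\ge0}\frac{V_k(K)}{(2\pi)^{k/2}}.$$
Here $m$ is the number of inequalities, $D$ is the diameter of $C^+$, $L$ bounds the affine map on $C^+$, $\bar r$ is the nominal covering vector, and the $V_k$ are the intrinsic volumes. The algorithm does not need to know $H$. The bound is polynomial in these parameters when $M+M^T$ has a fixed number of negative eigenvalues. In general, $\ln W$ is at most the Gaussian width of its argument.

Theorem 5.1 gives a converse for the path that the algorithm actually follows. For every symmetric convex body $K$ of polynomially bounded radius, $W(K)$ determines the worst-case path length among polynomially scaled instances for which $2HC^+/\sigma$ fits inside a projection of $K$. This holds up to polylogarithmic factors in the exponent and a polynomial factor outside it.

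The main difficulty is that a nonmonotone normal map can cover a point exponentially many times, so the images of its cells have no evident volume bound. We compare it with the normal map of $M+2H+\eta I$. This second map has the same cells, has a larger Jacobian on each of them, and is injective. The cost of the comparison is the Wills functional $W$.

Section 2 describes the method, the model and $W$. Section 3 proves the upper bound. Section 4 derives approximation schemes for unperturbed problems. Section 5 proves the lower bound, and Section 6 concludes.

We fix some notation. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $B$ is the unit ball. A matrix $X$ is monotone if $v^TXv\ge0$ for all $v$. The Gaussian width of $K$ is $w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$ with $g$ standard Gaussian. By the Sudakov–Fernique inequality, $w(XK)\le\|X\|\,w(K)$. For a face $F$ of a polyhedron, $N_F$ is the normal cone on its relative interior. The columns of $Q_F$ are an orthonormal basis of the subspace parallel to $F$, and $X_F=Q_F^TXQ_F$. The letter $c$ denotes positive absolute constants.

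## 2 Background

We write $C(b)=\{z\in\mathbb R^n: Az\le b\}$, where the rows $a_1,\dots,a_m$ of $A$ have norm at most one. Equality constraints are allowed and are not perturbed. They only restrict the analysis to an affine subspace, along which the noise below is still Gaussian, so we omit them.

**Definition 2.1.** An *instance* consists of $A,\bar b,M,\bar q,\bar r$ and $\sigma,\tau>0$, with $C(\bar b)$ nonempty and bounded. Its perturbation is
$$q=\bar q+\sigma g,\qquad r=\bar r+\sigma g',\qquad b=\bar b+\tau u,$$
where $g,g'$ are standard Gaussian, $u$ is uniform on $[0,1]^m$, and the three are independent. We put
$$C^+=C(\bar b+\tau\mathbf 1),\qquad D=\operatorname{diam}C^+,\qquad L=\max_{z\in C^+}\|Mz+\bar q\|.$$

The cells $F+N_F$, over the nonempty faces $F$ of a polyhedron, subdivide $\mathbb R^n$ and form its normal manifold [18]. PathAVI moves between these cells by pivoting in the system
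$$Mz+A^T\lambda-tr=-q,\qquad Az+s=b,\qquad \lambda,s,t\ge0,\qquad \lambda^Ts=0. \tag{1}$$
A *breakpoint of index $i$* is a feasible basis consisting of $z$, $t$, and exactly one of $\lambda_j,s_j$ for each $j\ne i$.

Given $r$, the right-hand side of (1) has a density. Almost surely it is not in the span of any $n+m-1$ columns, so no basic variable vanishes. Also, almost surely $r$ is interior to the normal cone of a vertex of $C(b)$. The ray start is made at this vertex. It is found by one linear program, whose cost we do not count. The path repeats no basis, and it ends at a solution because $C(b)$ is compact [6], [11, Theorem 3.1 and Section 6.4].

Let $\mathcal P$ be the number of linear pieces of the path, including the starting ray. We call it the number of pivots, and we assume exact arithmetic. Every piece except the last ends at a breakpoint, so $\mathcal P$ exceeds the number of breakpoints by at most one.

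**Definition 2.2.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. The *Wills functional* of a nonempty compact set $K$ is
$$W(K)=\int\sup_{z\in K}\varphi(y-z)\,dy=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(y,K)^2/2}\,dy .$$

This functional is invariant under rigid motions, independent of the ambient dimension, monotone under inclusion, and subadditive over unions. It does not increase under orthogonal projection, as one sees by moving the supremum outside the integral over the kernel. For convex $K$, Hadwiger's formula [9] and McMullen's inequality [13] state that
$$W(K)=\sum_k(2\pi)^{-k/2}V_k(K),\qquad \ln W(K)\le w(K). \tag{2}$$
In particular, $W(\alpha K)\le W(K)$ for $0\le\alpha\le1$.

**Lemma 2.1.** *For compact convex $K\subset\mathbb R^n$ and $\delta,\kappa>0$,*
$$W(K+\delta B)\le e^{\delta^2/(2\kappa)}(1+\kappa)^{n/2}\,W(K).$$
*In particular, $W(K+n^{-1/2}B)\le e\,W(K)$.*

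*Proof.* Let $d=\operatorname{dist}(y,K)$ and $d'=\operatorname{dist}(y,K+\delta B)$. From $d\le d'+\delta$ we get $d'^2\ge d^2/(1+\kappa)-\delta^2/\kappa$. Integrating and substituting $y=\sqrt{1+\kappa}\,y'$ gives the bound with $W(K/\sqrt{1+\kappa})\le W(K)$ on the right. For the last claim take $\kappa=\delta^2=1/n$. ∎

## 3 Theoretical results

We first bound the expected total sensitivity of all solutions of an AVI with a Gaussian constant vector. We then convert sensitivity into a pivot count. Throughout, $H$ is a defect of $M$.

### 3.1 Comparison with a monotone problem

**Proposition 3.1.** *Let $Y$ be a defect of a square matrix $X$, and let $\eta>0$. Then*
$$|\det X|\le\det(X+2Y),\qquad \|\operatorname{adj}X\|\le\frac2\eta\det(X+2Y+\eta I).$$

*Proof.* For the first inequality we may assume by continuity that $Y$ is positive definite, and then by a congruence that $Y=I$. Since $Z=X+I$ is monotone, $\|(Z-I)v\|\le\|(Z+I)v\|$ for all $v$. Thus $(Z-I)(Z+I)^{-1}$ is a contraction. As $\det(Z+I)>0$, the inequality follows.

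Now let $X^\sharp=X+2Y+\eta I$, and let $R=\frac\eta2uv^T$ for unit vectors $u,v$. The matrix $Y+\frac\eta2I$ is a defect of $X\pm R$, so $|\det(X\pm R)|\le\det(X^\sharp\pm R)$. The determinant is affine along rank-one directions. Hence
$$\eta\,|v^T(\operatorname{adj}X)u|=|\det(X+R)-\det(X-R)|\le\det(X^\sharp+R)+\det(X^\sharp-R)=2\det X^\sharp. \qquad∎$$

Let $P$ be any polyhedron for which every $M_F$ is invertible. For $p\in\mathbb R^n$, let $z_F(p)$ be the unique point of $\operatorname{aff}F$ with $Q_F^T(Mz+p)=0$. Given a set $\Omega$, put $\chi_F(p)=1$ if
$$z_F(p)\in F\cap\Omega\quad\text{and}\quad -Mz_F(p)-p\in N_F,$$
and $\chi_F(p)=0$ otherwise. Thus $\chi_F(p)$ indicates that $F$ supplies a solution of $\mathrm{AVI}(P,p,M)$ in $\Omega$. For a vertex we set $\|M_F^{-1}\|=0$.

The next proof starts from the change of variables that underlies the Kac–Rice formula.

**Proposition 3.2.** *Let $\Omega$ be compact and convex with diameter at most $D>0$. Let $p$ be Gaussian with any mean and covariance $\rho^2I$, where $\rho\ge\sigma$. Then*
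$$\mathbb E\sum_F\chi_F(p)\,\|M_F^{-1}\|\le\frac{6\sqrt n\,D}{\rho}\,W(2H\Omega/\sigma).$$

*Proof.* Let $\bar p$ be the mean of $p$ and $\varphi_\rho$ the density of $p-\bar p$. Write a point of the cell $F+N_F$ as $x=z+y$, with $z\in F$ and $y\in N_F$. The map $x\mapsto-(Mz+y)$ is block triangular with respect to the subspace parallel to $F$ and its orthogonal complement. Its absolute Jacobian is $|\det M_F|$, and it sends $(F\cap\Omega)+N_F$ onto $\{\chi_F=1\}$. The expectation therefore equals
$$\sum_{\dim F\ge1}\int_{(F\cap\Omega)+N_F}\|\operatorname{adj}M_F\|\,\varphi_\rho(Mz+y+\bar p)\,dx. \tag{3}$$

Put $\eta=\rho/(D\sqrt n)$, $M^\sharp=M+2H+\eta I$ and $h(x)=M^\sharp z+y+\bar p$. The map $h$ is injective on $\mathbb R^n$. Indeed, if $h(x)=h(x')$, then monotonicity of the normal cone gives
$$0=\langle z-z',M^\sharp(z-z')\rangle+\langle z-z',y-y'\rangle\ge\eta\|z-z'\|^2.$$
So $z=z'$, and then $y=y'$.

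Define $\psi(v)=\sup_{z'\in\Omega}\varphi_\rho\big(v-(2H+\eta I)z'\big)$. The density in (3) is at most $\psi(h(x))$. Since $H_F$ is a defect of $M_F$, Proposition 3.1 gives $\|\operatorname{adj}M_F\|\le\frac2\eta\det M^\sharp_F$. The last determinant is the Jacobian of $h$ on the cell. The cells have disjoint interiors and $h$ is injective, so (3) is at most
$$\frac2\eta\int_{\mathbb R^n}\psi(v)\,dv=\frac2\eta\,W\big((2H+\eta I)\Omega/\rho\big).$$
The set on the right lies in a translate of $2H\Omega/\rho+n^{-1/2}B$. Lemma 2.1, together with $\rho\ge\sigma$ and $2e<6$, finishes the proof. ∎

### 3.2 The expected number of pivots

A random hyperplane is unlikely to cut a short curve. This use of the noise in $b$ is in the spirit of the edge-length arguments of [3, 10].

**Theorem 3.1.** *For every instance and every defect $H$ of $M$,*
$$\mathbb E\,\mathcal P\le1+6m\sqrt n\,\frac D\tau\Big(2+\frac{L+\|\bar r\|}\sigma\Big)\,W(2HC^+/\sigma).$$

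*Proof.* We bound the expected number of all breakpoints.

*Step 1: removing singular faces.* Choose $\delta_\ell\downarrow0$ so that $M+\delta_\ell I$ has an invertible compression to $\ker A_J$ for every set $J$ of rows. This excludes only finitely many values. The matrix $H$ remains a defect, and the corresponding values of $L$ converge. Almost surely each breakpoint for $M$ is nondegenerate, so it remains a breakpoint for $M+\delta_\ell I$ when $\ell$ is large. By Fatou's lemma, we may assume that all these compressions of $M$ are invertible.

*Step 2: removing one constraint.* Fix $i$, and let $P_i$ be $C(b)$ without its $i$th inequality. Use the notation of Section 3.1 for $P_i$, with $\Omega=C^+$, and put $p_t=q-tr$.

Consider a breakpoint of index $i$. By nondegeneracy, its basic multipliers are indexed exactly by the constraints of $P_i$ that are active at $z$. These constraints determine a face $F$ of $P_i$, and different breakpoints of index $i$ give different faces. Since $\lambda_i=s_i=0$, we have
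$$\chi_F(p_t)=1,\qquad a_i^Tz_F(p_t)=b_i .$$

Condition on everything except $b_i$. The point $z_F(p_t)$ is affine in $t$, with derivative $Q_FM_F^{-1}Q_F^Tr$. The density of $b_i$ is at most $1/\tau$. So the expected number of breakpoints of index $i$ is at most
$$\frac1\tau\int_0^\infty\mathbb E\sum_F\chi_F(p_t)\,\big|a_i^TQ_FM_F^{-1}Q_F^Tr\big|\,dt. \tag{4}$$

*Step 3: integrating in $t$.* Fix $t$ and $P_i$. The vector $p_t$ is Gaussian with covariance $\rho^2I$, where $\rho=\sigma\sqrt{1+t^2}$. The vector $g''=(tg+g')/\sqrt{1+t^2}$ is standard Gaussian and independent of $p_t$. Direct substitution gives
$$r=\frac{\bar r-t(p_t-\bar q)}{1+t^2}+\frac{\sigma g''}{\sqrt{1+t^2}}.$$
When $\chi_F(p_t)=1$, the vector $Q_F^T(p_t-\bar q)=-Q_F^T(Mz_F(p_t)+\bar q)$ has norm at most $L$. On that event,
$$\mathbb E\Big[\big|a_i^TQ_FM_F^{-1}Q_F^Tr\big|\ \Big|\ p_t\Big]\le\|M_F^{-1}\|\Big(\frac{\|\bar r\|+tL}{1+t^2}+\frac\sigma{\sqrt{1+t^2}}\Big).$$
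By Proposition 3.2, (4) is at most
$$\frac{6\sqrt n\,D}\tau\,W(2HC^+/\sigma)\int_0^\infty\Big(\frac{\|\bar r\|+tL}{\sigma(1+t^2)^{3/2}}+\frac1{1+t^2}\Big)dt.$$
The integral equals $(\|\bar r\|+L)/\sigma+\pi/2$. Summing over $i$ proves the theorem. ∎

**Corollary 3.1.** *Let $H$ be the negative part of $(M+M^T)/2$, with rank $k$ and norm $\nu$. The Wills factor in Theorem 3.1 equals $1$ if $k=0$. Otherwise it is at most each of*
$$\Big(e+\frac{4e\nu^2D^2}{k\sigma^2}\Big)^{k/2},\qquad \exp\Big(\frac{2D\|H\|_F}\sigma\Big),\qquad \exp\Big(\frac{2\nu\,w(C^+)}\sigma\Big).$$

*Proof.* The set $2HC^+/\sigma$ lies in a $k$-dimensional ball of radius $\delta=2\nu D/\sigma$. For the first bound, apply Lemma 2.1 in $\mathbb R^k$ to a point, with $\kappa=\delta^2/k$. The other two follow from (2), since $w(HC^+)\le D\,\mathbb E\|Hg\|\le D\|H\|_F$ and $w(HC^+)\le\nu\,w(C^+)$. ∎

## 4 Computing approximate solutions of unperturbed problems

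A solver can add the noise itself. Shaping the noise according to $H$ gives an approximation scheme for worst-case data.

**Theorem 4.1.** *Let $C(\bar b)$ be a nonempty polytope, and let $\varepsilon,\tau>0$. Suppose we are given a defect $H$ of $M$ and a positive number $\omega\ge w(H^{1/2}C^+)$. Put*
$$\alpha=\frac\varepsilon{8\omega},\qquad \theta=\frac\varepsilon{4D\sqrt n},\qquad S=(\alpha^2H+\theta^2I)^{1/2}.$$
*Run PathAVI with $q=\bar q+Sg$, $r=Sg'$ and $b=\bar b+\tau u$. Then*
$$\mathbb E\,\mathcal P\le1+24mn\,\frac D\tau\Big(2+\frac{4\sqrt n\,LD}\varepsilon\Big)\exp\Big(\frac{16\omega^2}\varepsilon\Big).$$
*The output satisfies $Az\le\bar b+\tau\mathbf 1$. With probability at least $1/2$ it also satisfies*
$$\langle Mz+\bar q,\,y-z\rangle\ge-\varepsilon\qquad\text{for all }y\in C(\bar b).$$

*Proof.* The vector $Sg$ has the law of $\alpha H^{1/2}g_1+\theta g_2$ with $g_1,g_2$ independent standard Gaussians. Hence the expected oscillation of $\langle Sg,\cdot\rangle$ on $C^+$ is
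$$2w(SC^+)\le2\alpha\omega+\theta D\sqrt n=\varepsilon/2 .$$
Since $C(\bar b)\subset C(b)\subset C^+$, Markov's inequality gives the accuracy claim.

To count pivots, substitute $z'=Sz$, multiply the first equation of (1) by $S^{-1}$, and multiply the inequalities by $\theta$. The feasible bases do not change. The result is an instance in the sense of Definition 2.1, with
$$\sigma'=1,\qquad \tau'=\theta\tau,\qquad \bar r'=0,\qquad L'\le L/\theta,\qquad D'\le\sqrt{2\pi}\,w(SC^+)\le\varepsilon.$$
It has the defect $S^{-1}HS^{-1}$. Since $\|S^{-1}H^{1/2}\|\le1/\alpha$, inequality (2) bounds its Wills factor by
$$W(2S^{-1}HC^+)\le e^{2\omega/\alpha}=e^{16\omega^2/\varepsilon}.$$
Now apply Theorem 3.1. ∎

The monotone part of $M$ enters only the polynomial factor. We illustrate the result on Nash equilibria.

**Corollary 4.1.** *Let $U,V\in[-1,1]^{n\times n}$ be the payoff matrices of a game, with $n\ge2$. Suppose we are given $U+V=XY^T$, where all rows of $X$ and $Y$ have squared norm at most $\gamma>0$. For $\varepsilon\in(0,1]$, an $\varepsilon$-Nash equilibrium can be found in an expected $\mathrm{poly}(n,1/\varepsilon)\,n^{O(\gamma/\varepsilon)}$ pivots.*

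*Proof.* Let $C$ be the product of the two simplices, $z=(x,y)$, $\bar q=0$ and $Mz=-(Uy,V^Tx)$. Then
$$z^TMz=-\langle X^Tx,Y^Ty\rangle\ge-\tfrac14\|X^Tx+Y^Ty\|^2=:-z^THz,$$
so $H$ is a defect. With $\tau=\varepsilon/n$ we have $C^+=(1+\varepsilon)C-\tau\mathbf 1$. The usual bound on the maximum of $n$ Gaussian variables allows $\omega=2\sqrt{2\gamma\ln n}$.

Apply Theorem 4.1, and replace its output $z$ by $\hat z=(z+\tau\mathbf 1)/(1+\varepsilon)\in C$. This moves each strategy by at most $2\varepsilon$ in the $\ell_1$ norm. The sum of the two regrets is $\max_{z'\in C}\langle M\hat z,\hat z-z'\rangle$, and it is therefore $O(\varepsilon)$ with probability at least $1/2$. Rescale $\varepsilon$, and repeat until the regrets are small enough. ∎

If $U+V$ is symmetric positive semidefinite, we may take $\gamma=2$. The exponent is then $O(1/\varepsilon)$, compared with $O(\varepsilon^{-2}\log(1/\varepsilon))$ for the enumeration scheme of Alon, Lee, Shraibman and Vempala [1]. If every column of $U+V$ has at most $s$ nonzero entries, we may take $\gamma=2\sqrt s$. For fixed $s$, this improves the dependence on $\varepsilon$ in Barman's exponent $O(\varepsilon^{-2}\log s)$ [4].

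## 5 Worst-case performance: a matching lower bound

Theorem 3.1 counts all breakpoints, including those that the algorithm never reaches. We now show that the followed path can be nearly as long as the bound allows, first for cubes and then for symmetric convex bodies.

### 5.1 Long paths from small cubes

For $a\le1$, the quantity $\ln W([-a,a]^n)=n\ln(1+2a/\sqrt{2\pi})$ is of order $an$. The delicate case is $a\ll1$, where the noise in each coordinate is much larger than the nonmonotone term. We combine about $(\ln n)/a$ such coordinates into a component with a reliable negative slope. A chain of these components then forces the path to iterate a horseshoe map.

**Proposition 5.1.** *For all $n\ge2$ and $a_0\in(0,1]$ there is an instance with $\sigma=1$, and a defect $H$, such that:*

1. *$C(\bar b)$ is a box of dimension $O(n)$, and $m,D,L,\|\bar r\|,1/\tau\le n^{O(1)}$;*
2. *$HC^+$ is congruent to a subset of $[-a_0,a_0]^n$;*
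3. *$\mathcal P\ge c\exp(c\,a_0n/\ln n)$ with probability at least $1/2$.*

*Proof.* Let $\eta$ be a small absolute constant, fixed below. Constants hidden in $O(\cdot)$ do not depend on $\eta$. Put $\varphi_0=(2\pi)^{-1/2}$ and
$$a=\eta a_0,\qquad G=\Big\lceil\frac{\ln n}{\eta^5a}\Big\rceil,\qquad d=\lfloor n/G\rfloor,\qquad \mu=\frac{G\varphi_0\eta a^2}{10},\qquad \Lambda=n^4 .$$
If $a_0n/\ln n$ is below a constant depending on $\eta$, the claim holds for small $c$ with $M=H=0$, because $\mathcal P\ge1$. So we may assume that $n$ is large, $a\ge1/n$, and $d\ge c\,a_0n/\ln n$.

*Step 1: the instance.* Let $T$ be the piecewise linear function on $[0,10]$ with the following nodes.

| $\xi_l$ | 0 | 1 | 3 | 4 | 6 | 7 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $T(\xi_l)$ | 0 | 2 | 2 | 8 | 2 | 8 | 8 | 10 |

The function $T(x)+3x$ is nondecreasing. Let $k_l$ be its slope on $[\xi_l,\xi_{l+1}]$, and keep only those $l$ with $k_l>0$.

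Take disjoint index sets $J_1,\dots,J_d$ of size $G$. For $1\le i\le d$ and $j\in J_i$, introduce the variables in the next table. We abbreviate
$$x_i=10v_i/(\eta a)\quad(i\ge1),\qquad x_0=10(1-\Lambda t).$$
The last column gives the component of the affine map belonging to each variable. It defines $M$, $\bar q$ and, through $x_0$, the term $-t\bar r$.

| Variable | Range | Component |
|---|---|---|
| $z_j$ | $[-a,a]$ | $-z_j+y_j^++y_j^-$ |
| $y_j^+$ | $[0,2a]$ | $y_j^+/2-z_j-v_i$ |
| $y_j^-$ | $[-2a,0]$ | $y_j^-/2-z_j+v_i$ |
| $e_{il}$ | $[0,k_l(\xi_{l+1}-\xi_l)]$ | $\frac{\mu\eta a}{10}\,(e_{il}/k_l-x_i+\xi_l)$ |
| $v_i$ | $[0,\eta a]$ | $\sum_{j\in J_i}(y_j^+-y_j^--2a)+2G\varphi_0a^2+\mu\big(x_i-x_{i-1}+\sum_le_{il}\big)$ |

The couplings between different kinds of variables are skew-symmetric, and $\sum_{i\ge1}x_i^2-\sum_{i\ge2}x_ix_{i-1}\ge0$. Hence the coordinate projection $H$ onto the variables $z_j$ is a defect.

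Finally, divide every variable other than the $z_j$ by $\Lambda$, multiply its component by $\Lambda$, and set $\tau=\Lambda^{-2}$. This congruence preserves the defect $H$. Properties 1 and 2 hold, since $dG\le n$ and $a+\tau\le a_0$.

We continue to use the unscaled variables. Consider the final part of the path, from the last point with $t=1/\Lambda$ to the point with $t=0$. Along it, $x_0$ moves from $0$ to $10$ within $[0,10]$. Assume that all entries of $g$ and $g'$ are at most $n$ in absolute value, which has probability $1-o(1)$.

Put $\delta=n^{-3}\le a^2/n$. On this part of the path, the component of $z_j$ is perturbed by $g_j+O(\delta)$. Every other component is perturbed by $O(\delta)$, and every bound is relaxed by $O(\delta)$. We clip $z_j$ and $v_i$ to their nominal ranges, which changes them by $O(\delta)$.

*Step 2: the response of one coordinate.* Fix $v\in[0,\eta a]$, and ignore the $O(\delta)$ errors for the moment. Then $y^+$ and $y^-$ are the projections of $2(z+v)$ and $2(z-v)$ onto their ranges. With $h=-g_j$, the condition for $z$ is
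$$h\in-z+y^++y^-+N_{[-a,a]}(z).$$
Let $f=y^+-y^--2a$. By symmetry it suffices to list the solutions with $z\ge0$.

| $z$ | $h$ | $f$ |
|---|---|---|
| $[0,v]$ | $3z$ | $4v-2a$ |
| $[v,a-v]$ | $z+2v$ | $-2(a+v-h)$ |
| $[a-v,a)$ | $2a-z$ | $0$ |
| $a$ | $[a,\infty)$ | $0$ |

So every solution has $f=-2(a+v-|h|)_+$, except when $|h|\in[0,3v]\cup[a,a+v]$. In that case the error is at most $6v$.

Now restore the errors. A variable at a relaxed bound is clipped to the corresponding nominal bound. So the clipped variables satisfy the exact inclusion for some $h=-g_j+O(\delta)$. Call $j$ *exceptional* if $|g_j|\le4\eta a$ or $\big||g_j|-a\big|\le2\eta a$. Along the final part of the path we obtain
$$y_j^+-y_j^--2a=-2(a+v_i-|g_j|)_++O(\delta)+O(\eta a)\,\mathbf 1\{j\text{ exceptional}\}. \tag{5}$$

*Step 3: the response of a group.* For fixed $v\in[0,\eta a]$, the variable $2(a+v-|g_j|)_+$ lies in $[0,4a]$. Since $a\le\eta$, its mean is
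$$2\varphi_0(a+v)^2\big(1+O(a^2)\big)=2\varphi_0a^2+4\varphi_0av+O(\eta^2a^2).$$
By Chernoff's inequality, its sum over $J_i$ is within $\eta^2a^2G$ of its mean, except with probability $2e^{-c\eta^4aG}\le2n^{-c/\eta}$. Apply this on a grid of values of $v$ with spacing at most $\eta^2a$. The sum is monotone in $v$, so the estimate extends to all $v$ with error $O(\eta^2a^2G)$. Chernoff's inequality also shows that $J_i$ has $O(\eta aG)$ exceptional indices, except with probability $e^{-c\eta aG}$.

For small $\eta$ and large $n$, all these events and the event of Step 1 hold together with probability at least $1/2$. Summing (5) then gives
$$\sum_{j\in J_i}(y_j^+-y_j^--2a)+2G\varphi_0a^2=\mu\big(-4x_i+O(\eta)\big).$$
Up to $O(1/n)$, each $e_{il}$ is the projection of $k_l(x_i-\xi_l)$ onto its range. Hence $\sum_le_{il}=T(x_i)+3x_i+O(1/n)$. The perturbed component of $v_i$ is therefore
$$\mu\big(T(x_i)-x_{i-1}+O(\eta)\big).$$
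Fix $\eta$ so that the last error term is at most $1/2$ in absolute value.

By complementarity, either this component is zero, or it is nonnegative and $x_i=0$, or it is nonpositive and $x_i=10$. We have $T(0)=0$, $T(10)=10$ and $x_{i-1}\in[0,10]$. So in all three cases
$$|T(x_i)-x_{i-1}|\le\tfrac12\qquad(1\le i\le d). \tag{6}$$

*Step 4: counting.* By (6), $x_{i-1}\le1$ implies $x_i\le1$, and $x_{i-1}\ge9$ implies $x_i\ge9$. Hence $x_d$ crosses $[3,7]$.

During any crossing of $[3,7]$, the coordinate $x_i$ takes the values $3,4,6,7$ in this order or its reverse. At those points $x_{i-1}$ is within $1/2$ of $2,8,2,8$. So $x_{i-1}$ crosses $[3,7]$ on three subarcs with disjoint interiors. By induction, $x_0$ has total variation at least $4\cdot3^d$. Each linear piece contributes at most $10$, and thus $\mathcal P\ge\frac25\,3^d$. ∎

### 5.2 General convex bodies

Lemma A.1 in the Appendix shows that every symmetric convex body has a projection containing a cube that accounts for $\ln W$, up to logarithmic factors. This gives the converse of Theorem 3.1.

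**Theorem 5.1.** *Let $n\ge2$, and let $K\subset RB\subset\mathbb R^n$ be nonempty, compact, convex and symmetric about the origin. Consider the instances with $\sigma=1$ that satisfy the following conditions.*

- *The dimension, $m$, $D$, $L$, $\|\bar r\|$ and $1/\tau$ are at most $n^{c_0}$, for a sufficiently large absolute constant $c_0$.*
- *For some defect $H$, the set $2HC^+$ is congruent to a subset of an orthogonal projection of $K$.*

*Every such instance has $\mathbb E\,\mathcal P\le n^{O(1)}\,W(K)$. Some such instance has, with probability at least $1/2$,*
$$\mathcal P\ \ge\ c\,W(K)^{\,c/(\ln^5n\,\ln(2+R))}.$$

*Proof.* The upper bound follows from Theorem 3.1, because $W$ does not increase under projection or passage to a subset. For the lower bound, take $d$ and $a$ from Lemma A.1, and apply Proposition 5.1 in dimension $d$ with $a_0=a/2$. If $K=\{0\}$ or $d=1$, the bound follows from $\mathcal P\ge1$ with $M=H=0$. ∎

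## 6 Conclusions

Under perturbations that preserve both $M$ and $A$, the expected length of the complementary path on a polytope is bounded by a polynomial times the Wills functional of $2HC^+/\sigma$. The bound holds for all matrices, and it yields approximation schemes whose exponent is linear in $1/\varepsilon$. Over the classes in Theorem 5.1, with $R$ polynomial in $n$, it is sharp up to polylogarithmic factors in the exponent.

The lower bound concerns these classes and this algorithm. It does not say that every individual feasible set is difficult. For example, Anagnostides, Panageas and Yan [2] solve affine variational inequalities on the Euclidean ball by bisection. We leave open whether projections of $K$ can be replaced by subsets of $K$ in Theorem 5.1, and whether the logarithmic factors can be removed.

## Appendix

Write $|\cdot|$ for volume, $\beta_j$ for the volume of the $j$-dimensional unit ball, $P_E$ for the orthogonal projection onto $E$, and $X^\circ$ for the polar of $X$. For a symmetric convex body $X\subset\mathbb R^k$, let
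$$v_j(X)=\max_{\dim E=j}\big(|P_EX|/\beta_j\big)^{1/j}.$$
We use five classical facts, all of which can be found in [17].

- *Sudakov's inequality.* An $s$-separated subset of a compact set $Z$ has at most $\exp(O(w(Z)^2/s^2))$ points.
- *The Milman–Pisier inequality* ([15], [17, Chapter 9]). $w(X)\le O(1)\sum_{j\le k}j^{-1/2}\ln(1+j)\,v_j(X)$.
- *Santaló's inequality.* $|X|\,|X^\circ|\le\beta_k^2$.
- *The Steiner–Kubota formula.* $|X+B|=\beta_k\sum_{j=0}^k\binom kj\,\mathbb E\,|P_{E_j}X|/\beta_j$, where $E_j$ is a uniformly random $j$-dimensional subspace.
- *The volume ratio theorem* ([17, Chapter 6]). If $B\subset X$ and $|X|\le5^k\beta_k$, then $X\cap E\subset O(1)B$ for some subspace $E$ of dimension $\lceil k/2\rceil$.

The first step below follows Mourtada's comparison of $W$ with covering numbers and local widths [16].

**Lemma A.1.** *Let $n\ge2$, and let $\{0\}\ne K\subset RB\subset\mathbb R^n$ be nonempty, compact, convex and symmetric. Some orthogonal projection of $K$ contains a congruent copy of $[-a,a]^d$, with $0<a\le1$ and*
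$$da\ge\frac{c\,\ln W(K)}{\ln^4n\,\ln(2+R)}.$$

*Proof.* We work in the span of $K$.

*Step 1: localization.* The function $s\mapsto w(K\cap sB)/s$ is positive, continuous and nonincreasing. So there is $\rho>0$ with $w(K\cap\rho B)=\rho^2$, and $w(K\cap sB)\le s\rho$ for $s\ge\rho$.

For $x\in K$ we have $(K-x)\cap2sB\subset2(K\cap sB)$. By Sudakov's inequality, for $s\ge\rho$ the set $K\cap(x+2sB)$ is covered by $e^{O(\rho^2)}$ balls of radius $s$ centered in $K$. If $K\not\subset\rho B$, then $K\cap\rho B$ contains a segment of length $2\rho$, which forces $\rho\ge\sqrt{2/\pi}$. So in every case, $O(\ln(2+R))$ halvings of the radius give a cover of $K$ by balls of radius $\rho$ centered in $K$.

By (2), the part of $K$ in each such ball has Wills functional at most $e^{2\rho^2}$. Subadditivity gives
$$\ln W(K)=O\big(\rho^2\ln(2+R)\big). \tag{7}$$

*Step 2: a projection of large volume.* Let $k$ maximize $\sqrt j\,v_j(K\cap\rho B)$ over $j$, and put $v=v_k(K\cap\rho B)\le\rho$. The Milman–Pisier inequality gives
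$$\sqrt k\,v\ge c\rho^2/\ln^2n,\qquad\text{and hence}\qquad k\ge c\rho^2/\ln^4n. \tag{8}$$
Let $Y\subset\mathbb R^k$ be a projection of $K\cap\rho B$ that attains $v$, divided by $v$. Then $|Y|=\beta_k$. By the choice of $k$, every $j$-dimensional projection of $Y$ has volume at most $(k/j)^{j/2}\beta_j\le e^{k/2}\beta_j$.

*Step 3: a projection containing a ball.* Let $F\subset\mathbb R^k$ be a subspace of dimension $j$. Among parallel sections of $Y$ the central one is largest, so $|Y|\le|Y\cap F|\,|P_{F^\perp}Y|$. Also $\beta_j\beta_{k-j}\le2^{k/2}\beta_k$, because the product of two unit balls lies in $\sqrt2B$. Therefore
$$|Y\cap F|\ge(2e)^{-k/2}\beta_j.$$
Santaló's inequality in $F$ now gives $|P_FY^\circ|\le(2e)^{k/2}\beta_j$. By the Steiner–Kubota formula,
$$|Y^\circ+B|\le2^k(2e)^{k/2}\beta_k\le5^k\beta_k .$$

The volume ratio theorem, applied to $Y^\circ+B$, yields a subspace $E$ of dimension $d=\lceil k/2\rceil$ with $Y^\circ\cap E\subset O(1)B$. By polarity, $P_EY$ contains a ball of radius $c$. So a $d$-dimensional projection of $K$ contains $[-a,a]^d$ with $a=\min\{1,cv/\sqrt d\}$. By (8),
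$$da\ge c\min\{k,\sqrt k\,v\}\ge c\rho^2/\ln^4n,$$
and (7) completes the proof. ∎
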